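\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\Lreg}{\mL_{\mathrm{reg}}}
\newcommand{\Lbd}{\mL_{\mathrm{bd}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}

\title{Monotone Learning and Omniprediction:\\ Constructions and Obstructions}
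\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

A learner is \emph{monotone} if, under every distribution, one more training example never raises its expected loss. How to guarantee this is an open problem posed by \cite{VML19}. For the zero-one loss, every learner can be made monotone \cite{BDK22}. For other losses, the known general transformations give only approximate monotonicity \cite{Mha21}. Omniprediction \cite{omni} suggests a more demanding goal, because one forecast serves many decision makers, each with their own loss:
\begin{center}
{\em Can a single learner guarantee that more data hurts no decision maker?}
\end{center}
For every finite label set, we prove that a randomized learner can, and that a consistent deterministic learner cannot.
\begin{itemize}
\item \textbf{Every learner can be made monotone for all losses at once.} One transformation, which is never told the loss, gives exact monotonicity for every bounded proper loss and for the log loss. It gives up nothing in the limit.
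\item \textbf{For binary labels, all losses cost no more than the known price of one.} An efficient transformation handles all bounded proper losses with additive overhead $O(\sqrt{\log n/n})$. This is the overhead that \cite{BDK22} obtained for the zero-one loss alone.
\item \textbf{Monotonicity for all losses requires randomization.} A deterministic learner with this property cannot even learn the bias of a coin.
\end{itemize}

\section{Introduction}

Suppose that a learner receives $n$ independent examples $(\x,\y)$ from an unknown distribution $\mD$ on $\X\times[k]$. It returns a \emph{predictor}, which maps each $x\in\X$ to a distribution over the $k$ labels. Its expected test loss, as a function of $n$, is its \emph{learning curve}. One expects this curve to go down, but generalization bounds show only that it lies below a curve that goes down. The curve itself can rise infinitely often, even for empirical risk minimization \cite{LVM19}.

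Devroye, Gy\"orfi and Lugosi \cite[Problem 6.16]{DGL96} asked whether a universally consistent classifier can have a monotone learning curve under every distribution. Viering, Mey and Loog \cite{VML19} asked, for general losses, how non-monotone behavior can provably be avoided. Pestov \cite{Pes22} answered the first question. Bousquet, Daniely, Kaplan, Mansour, Moran and Stemmer \cite{BDK22} answered the second for the zero-one loss, with a black-box transformation. Their construction uses the symmetry of that loss under permutations of the labels, and they left other losses open.

A probabilistic forecast, however, has no distinguished loss. Each user best-responds to it according to their own costs, and so evaluates it by their own proper loss \cite{KLST23}. An \emph{omnipredictor} \cite{omni} is nearly as good as a benchmark class for all of these users. It offers no guarantee that retraining on more data leaves each of them at least as well off as before. The usual remedy is to keep the old model unless the new one wins on validation data. This does not apply here, since the new model may win on some losses and lose on others.

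Our starting point is an idea of Casacuberta, Gopalan, Kanade, Reingold, Stavropoulos and Tankala \cite{CGK26}. They observe that moving predictions toward the true label probabilities improves every proper loss together, so that omnipredictors are closed under \emph{between-ness}. They use this to construct biased omnipredictors. We use it to order the outputs of a learner over time. The learner does not know the true probabilities, and on some samples it will move away from them. We show that the \emph{law} of its prediction can nevertheless be made to flow exactly toward them.

\subsection{Results Overview}

Write $A_n$ for the predictor that a learner $A$ outputs on $n$ examples, and let
\[ L_\ell(A_n)=\E[\ell(\y,A_n(\x))]. \]
The expectation is over the sample, the coins of $A$, and a fresh test example.

\begin{definition}
A learner $M$ is \emph{monotone for} a family $\mL$ if $L_\ell(M_{n+1})\le L_\ell(M_n)$ for every distribution $\mD$, every $\ell\in\mL$ and every $n\ge0$.
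\end{definition}

Let $\Lbd$ be the family of proper losses with values in $[0,1]$. They need not be convex or continuous. The larger family $\Lreg$ of \emph{regular} proper losses, defined in Section~\ref{sec:prelim}, also contains the log loss.

\paragraph{Every learner can be made monotone for all losses at once (Section~\ref{sec:between}).}

\begin{theorem}\label{thm:general}
Fix $k\ge2$. For every learner $A$ there is a learner $M$, which uses $A$ as a black box, such that the following hold under every distribution.
\begin{enumerate}
\item[(i)] $L_\ell(M_{n+1})\le L_\ell(M_n)<\infty$ for every $\ell\in\Lreg$ and $n\ge0$.
\item[(ii)] $\lim_n L_\ell(M_n)\le\inf_m L_\ell(A_m)$ for every $\ell\in\Lreg$.
\item[(iii)] For each $n\ge2$ there is $m=m(n,k)\in[(n/2)^{1/3},n]$ such that $L_\ell(M_n)\le L_\ell(A_m)+O_k(n^{-c_0/k})$ for every $1$-Lipschitz $\ell\in\Lbd$. Here $c_0>0$ is an absolute constant.
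\end{enumerate}
\end{theorem}

The construction also gives a single learner whose learning curve decreases to the Bayes risk for every distribution and every regular proper loss (Corollary~\ref{cor:bayes}). The argument has three parts.
\begin{enumerate}
\item We put between-ness in differential form. If the true label distribution is $p$, then adding $\dv((v-p)G(v))$ to the density of a random prediction $v$ improves all proper losses whenever $G\ge0$ (Lemma~\ref{lem:flux}). Infinitely many inequalities between risks thus reduce to one pointwise inequality.
\item We define ideal forecasts that start at a uniformly random point and contract toward $p$ by a random factor. For a suitable heavy-tailed factor, their risk is \emph{concave} in $p$ for every proper loss (Lemma~\ref{lem:concave}). Conditioning on more features therefore never hurts them.
\item We use samples to generate a forecast whose $G$ lies between those of two consecutive ideal forecasts (Lemma~\ref{lem:sample}). The direction $v-p$ is linear in $p$, so it has an unbiased estimate. The size $G$ only needs to be approximated.
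\end{enumerate}

\paragraph{For binary labels, all losses cost no more than the known price of one (Section~\ref{sec:rates}).}
The learner of Theorem~\ref{thm:general} is not efficient, and its rate is slow. For $k=2$, a different construction removes both drawbacks.

\begin{theorem}\label{thm:binary}
Let $k=2$. For every learner $A$ there is a learner $M$ that is monotone for $\Lbd$ and satisfies
\[ L_\ell(M_n)\le\min_{m\le c_1n}L_\ell(A_m)+O\Big(\sqrt{\frac{\log n}{n}}\Big) \]
for every distribution, every $\ell\in\Lbd$ and every $n\ge2$. Both $c_1>0$ and the implied constant are absolute. The learner calls $A$ at most $n$ times. Given the sample, the distribution function of its prediction at any $x$ can be evaluated with $\mathrm{poly}(n)$ real operations and evaluations of the outputs of $A$.
\end{theorem}

Up to constants, this contains the binary case of the main theorem of \cite{BDK22}. The overhead is optimal up to the factor $\sqrt{\log n}$. As a consequence, we obtain monotone omnipredictors with expected error $O(\sqrt{(d+\log n)/n})$ for classes whose thresholds have VC dimension $d$ (Corollary~\ref{cor:omni}).

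\paragraph{Monotonicity for all losses requires randomization (Section~\ref{sec:random}).}
Two features of our constructions are forced, already when there are no features to learn from.

\begin{theorem}\label{thm:necessary}
Let $q_n\in[0,1]$ be the prediction of a learner after $n$ tosses of a coin of bias $p$. Suppose that its learning curve is non-increasing on $n\ge n_0$, for every $p$ and every $\ell\in\Lbd$.
\begin{enumerate}
\item[(i)] For every $p\in(0,1)$ and $n\ge n_0$, there is a coupling in which $q_{n+1}$ lies between $p$ and $q_n$.
\item[(ii)] If the learner is deterministic, then all its predictions lie in one finite set. In particular, it is not consistent for the squared loss.
\end{enumerate}
\end{theorem}

\paragraph{Summary.} For finite label sets, the problem of making a learner monotone has one solution that serves all regular proper losses. As in \cite{BDK22}, the transformed learner is randomized and may leave the hypothesis class of the original. We do not treat arbitrary losses on infinite label spaces, and we do not determine the best rate for $k\ge3$.

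\subsection{Related Work}

The closest result is that of \cite{BDK22}. For the zero-one loss and any $k$, they obtain a monotone $M$ with $L(M_n)\le L(A_m)+O(\sqrt{\log n/n})$ for some $m\ge n/30-1$. For that one loss and $k\ge3$, their rate is better than ours. We borrow from them the plan of working in stages and degrading each stage slightly, so that the next has room for error. Refining a partition in stages appears in \cite{Pes22}. The wrapper of \cite{VML20} is monotone with high probability for the zero-one loss. That of \cite{Mha21} treats a given bounded loss, and is monotone with high probability, or in expectation up to an additive term. Sellke and Yin \cite{SY25} prove exact monotonicity of maximum likelihood in several well-specified parametric models. To our knowledge, no earlier consistent learner is monotone for all proper losses under all distributions.

Near-optimal omnipredictors for binary labels are constructed in \cite{OKK25,GT26}. Our Lemma~\ref{lem:merge} is a version of their game-based method, and we include it only for completeness. Omniprediction itself can be achieved by deterministic predictors \cite{GT26,NR26}, and Pestov's monotone classifier is deterministic. Theorem~\ref{thm:necessary} shows that monotonicity for all losses is different.

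We also use several classical ideas. The monotonicity of proper losses along segments goes back at least to \cite{Nau85,Sch89}. Our comparison of noisy partitions is Blackwell's \cite{Bla53}. Turning a strictly positive polynomial into a sampling procedure is the idea behind Bernoulli factories \cite{KO94,NP05}, and we carry it out with U-statistics \cite{Hoe48}. The proof of Theorem~\ref{thm:necessary} adapts the argument that unbiased tests have constant power on the boundary of the hypothesis. For a single coin, the randomized confidence bounds of that theory \cite{LR05} are a precursor of our learners.

\section{Preliminaries}\label{sec:prelim}

Let $\Delta\subset\R^k$ be the probability simplex with the $\ell_1$ norm, and let $\Delta_a=\{v\in\Delta:\min_iv_i\ge a\}$. Integrals and densities on $\Delta$ refer to the uniform probability measure. Gradients and divergences are taken in $v$, within the affine hull of $\Delta$. Predictors $q:\X\to\Delta$ and learners are assumed measurable. When $k=2$, we take labels in $\{0,1\}$ and predictions in $[0,1]$.

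\paragraph{Loss functions.} A loss is a Borel function $\ell:[k]\times\Delta\to[0,\infty]$. For $p\in\Delta$ we write $\ell(p,v)=\sum_ip_i\ell(i,v)$, with $0\cdot\infty=0$.

\begin{definition}
A loss is \emph{proper} if $\ell(p,p)\le\ell(p,v)$ for all $p,v\in\Delta$. Its \emph{entropy} is the concave function $H(p)=\ell(p,p)=\min_v\ell(p,v)$. A proper loss is \emph{regular} if $H$ is continuous and $\int\ell(i,v)\,dv<\infty$ for every $i$.
\end{definition}

The log loss is regular. So is every $\ell\in\Lbd$, whose entropy is a minimum of $1$-Lipschitz functions. A regular loss is bounded on $\Delta_a$ for each $a>0$, because $v_i\ell(i,v)\le H(v)$.

Proper losses capture general decision problems. If $\ell$ is a loss on an arbitrary action set and $k_\ell(v)$ is a measurable best response to $v$, then $\ell(y,k_\ell(v))$ is proper \cite{KLST23}.

\paragraph{Threshold decisions.} For binary labels we use Schervish's representation, with ties made explicit.

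\begin{lemma}[\cite{Sch89}]\label{lem:sch}
Let $k=2$ and $\ell\in\Lbd$. There is a measure $\omega$ on $[0,1]$ of mass at most $2$ such that
\[ \ell(y,v)=\frac{\ell(y,0)+\ell(y,1)}2-\frac12\int(y-\theta)\,\sigma(\theta,v)\,d\omega(\theta). \]
Here $\sigma(\theta,v)=\mathrm{sign}(v-\theta)$ for $v\ne\theta$. The values $\sigma(\theta,\theta)\in[-1,1]$ depend on $\ell$, with $\sigma(0,0)=-1$ and $\sigma(1,1)=1$.
\end{lemma}

Indeed, put $g(v)=\ell(0,v)-\ell(1,v)$. For $u<v$, properness gives
\[ u(g(v)-g(u))\le\ell(0,v)-\ell(0,u)\le v(g(v)-g(u)). \]
So $g$ is non-decreasing and $d\ell(y,\theta)=(\theta-y)\,dg(\theta)$. Take $\omega=dg$, and let $\sigma(\theta,\theta)$ record the position of $g(\theta)$ within the jump at $\theta$.

\section{Monotone Learning and Between-ness}\label{sec:between}

This section proves Theorem~\ref{thm:general}. We fix $\ell\in\Lreg$ for the analysis. No construction depends on it.

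\paragraph{Between-ness for densities.} The first lemma is the $k$-label form of the inequality behind the closure theorem of \cite{CGK26}.

\begin{lemma}\label{lem:between}
Let $p\in\Delta$, let $w$ be in the interior of $\Delta$, and let $u=p+s(w-p)$ with $0<s<1$. Then $\ell(p,u)\le\ell(p,w)$.
\end{lemma}
\begin{proof}
Properness at $u$ and then at $w$ gives
\[ (1-s)\ell(p,u)+s\ell(w,u)\le(1-s)\ell(p,w)+s\ell(w,w)\le(1-s)\ell(p,w)+s\ell(w,u). \]
All terms are finite, so we may cancel $s\ell(w,u)$.
\end{proof}

A \emph{test function} is a smooth function on the affine hull of $\Delta$ that is supported in $\Delta_a$ for some $a>0$. For a test function $G$, define
\[ T_pG(v)=\dv\big((v-p)G(v)\big)=(k-1)G(v)+\langle v-p,\nabla G(v)\rangle \]
and
\[ R(p,G)=\int\ell(p,v)\,(1+T_pG(v))\,dv. \]
The function $1+T_pG$ integrates to $1$. When it is nonnegative, $R(p,G)$ is the risk of a random prediction with this density.

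Contracting the mass $G(v)\,dv$ toward $p$ by a factor $s$ produces the density $G^{p,s}$, where
\begin{equation}\label{eq:flow}
G^{p,s}(v)=s^{-(k-1)}G\Big(p+\frac{v-p}s\Big),\qquad \frac{\partial}{\partial s}G^{p,s}=-\frac1s\,T_pG^{p,s}.
\end{equation}

\begin{lemma}\label{lem:flux}
If $G\le G'$ are test functions, then $R(p,G')\le R(p,G)$ for every $p\in\Delta$.
\end{lemma}
\begin{proof}
Let $F=G'-G\ge0$. By a change of variables and Lemma~\ref{lem:between},
\[ \int\ell(p,v)F^{p,s}(v)\,dv=\int\ell(p,p+s(w-p))F(w)\,dw\le\int\ell(p,w)F(w)\,dw. \]
By \eqref{eq:flow}, $(F^{p,s}-F)/(1-s)\to T_pF$ uniformly as $s\uparrow1$. For $s\ge1/2$ the supports stay in a fixed $\Delta_a$, where $\ell$ is bounded. Hence $\int\ell(p,v)T_pF(v)\,dv\le0$.
\end{proof}

\paragraph{Ideal forecasts.} A fixed contraction factor need not give a risk that is concave in $p$. The following random factor does.

\begin{lemma}\label{lem:concave}
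Let $0<\eps<1$, and let $\gamma$ have density $\eps/s^2$ on $(\eps,1)$ and an atom of mass $\eps$ at $1$. For every $p\in\Delta$ and every interior $w$,
\[ \E\,\ell(p,p+\gamma(w-p))=H\big((1-\eps)p+\eps w\big)+\eps\big(\ell(p,w)-H(w)\big). \]
In particular, the left side is concave in $p$.
\end{lemma}
\begin{proof}
Put $u_s=p+s(w-p)$ and $g(s)=H(u_s)$. The function $g$ is concave on a neighborhood of $[\eps,1]$, so it is Lipschitz on $[\eps,1]$. The affine function $s'\mapsto\ell(u_{s'},u_s)$ lies above $g$ and touches it at $s$. Evaluating it at $s'=0$ gives $\ell(p,u_s)=g(s)-sg'(s)$ for almost every $s$. Therefore
\[ \int_\eps^1\frac{\eps}{s^2}\,\ell(p,u_s)\,ds=-\eps\int_\eps^1\Big(\frac{g(s)}s\Big)'ds=g(\eps)-\eps g(1). \]
The atom adds $\eps\ell(p,w)$.
\end{proof}

Fix a smooth non-decreasing $\zeta:\R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The cutoff $\chi_a(v)=\prod_i\zeta(v_i/a)$ is supported in $\Delta_a$ and equals $1$ on $\Delta_{2a}$. Let $1/\eps_1$ be an integer that is sufficiently large in terms of $k$. Set $\eps_{t+1}=\eps_t^3$ and $\phi_t=\chi_{\eps_t}$, and define
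\begin{equation}\label{eq:Gt}
G_t(p,v)=\int_{\eps_t}^1\Big(1-\frac{\eps_t}s\Big)s^{-k}\,\phi_t\Big(p+\frac{v-p}s\Big)ds,\qquad R_t(p)=R(p,G_t(p,\cdot)).
\end{equation}

\begin{lemma}\label{lem:ideal}
The following hold for all $t\ge1$ and $p\in\Delta$.
\begin{enumerate}
\item[(a)] $G_t(p,\cdot)$ is a test function supported in $\Delta_{\eps_t^2}$, and $1+T_pG_t(p,\cdot)\ge\eps_t$.
\item[(b)] $0\le G_t\le G_{t+1}$, and $G_{t+1}(p,v)\ge G_t(p,v)+\eps_t^3/8$ for $v\in\Delta_{\eps_t^2/2}$.
\item[(c)] $R_t$ is concave, and $R_t\to H$ uniformly. If $\ell\in\Lbd$, then $R_t\le H+O_k(\eps_t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\eps=\eps_t$ and $\phi=\phi_t$. The integrand in \eqref{eq:Gt} vanishes unless $v=(1-s)p+sw$ with $w\in\Delta_\eps$. This gives the claim about the support.

Consider the following \emph{ideal forecast}. Draw $w$ uniformly from $\Delta$. With probability $\phi(w)$ output $p+\gamma(w-p)$, for $\gamma$ as in Lemma~\ref{lem:concave}, and otherwise output $w$. We have $\Pr[\gamma\le s]=1-\eps/s$ on $[\eps,1)$. So by \eqref{eq:flow}, the density of this forecast is
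\[ 1-\phi+\E\,\phi^{p,\gamma}=1+\E\int_\gamma^1T_p\phi^{p,s}\,\frac{ds}s=1+T_pG_t(p,\cdot). \]
The atom of $\gamma$ makes the left side at least $1-\phi+\eps\phi\ge\eps$. This proves (a).

By Lemma~\ref{lem:concave}, the risk of the ideal forecast is
\[ R_t(p)=\int(1-\phi(w))\,\ell(p,w)\,dw+\int\phi(w)\Big[H((1-\eps)p+\eps w)+\eps(\ell(p,w)-H(w))\Big]dw. \]
This is concave in $p$. The rest of (c) follows because $\int(1-\phi)=O_k(\eps)$, each $\ell(i,\cdot)$ is integrable, and $H$ is uniformly continuous, indeed $1$-Lipschitz when $\ell\in\Lbd$.

For (b), the integrand in \eqref{eq:Gt} is nonnegative, and both it and the range of integration grow with $t$. Let $v\in\Delta_{\eps^2/2}$ and $s\ge1-\eps^2/4$. Every coordinate of $p+(v-p)/s$ is at least $\eps^2/4\ge2\eps^3$, so $\phi_{t+1}=1$ at this point. Thus the integrand grows by at least $\eps-\eps^3\ge\eps/2$ on an interval of length $\eps^2/4$.
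\end{proof}

\paragraph{Forecasting from samples.} We will partition $\X$ into finitely many cells and make one forecast per cell. A very light cell receives no examples, so we first add noise to the cell index. For a random index $J\in[K]$, let $\tilde J$ equal $J$ with probability $1-\eps_t$, and an independent uniform element of $[K]$ otherwise. Put $n_t=\eps_t^{-Ck}$ for a sufficiently large absolute integer $C$.

\begin{lemma}\label{lem:sample}
Let $K\le\eps_t^{-3k}$ and $j\in[K]$. There is a randomized procedure that receives $n_t$ independent copies of a pair $(J,\y)\in[K]\times[k]$ of unknown law, and outputs a point of $\Delta$ with the following property. Let $p=\Pr[\y=\cdot\mid\tilde J=j]$. Averaged over the sample, the output has density $1+T_pG$ for a test function $G$ with
\[ G_t(p,\cdot)\le G\le G_{t+1}(p,\cdot). \]
\end{lemma}
\begin{proof}
Write $\eps=\eps_t$ and $\chi=\chi_{\eps^2/2}$. For a law $\pi$ of $(J,\y)$, let
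\[ z(\pi)_i=\Pr\nolimits_\pi[\tilde J=j,\ \y=i],\qquad\beta(\pi)=\sum_iz(\pi)_i,\qquad p(\pi)=z(\pi)/\beta(\pi). \]
Both $z$ and $\beta$ are linear in $\pi$, and $\eps/K\le\beta\le1$ for every $\pi$. Let $g(\pi,v)=G_t(p(\pi),v)/\beta(\pi)$. By \eqref{eq:Gt}, the derivatives of $G_t$ in $(p,v)$ of order at most two are $O_k(\eps^{-k-4})$. Hence $g$ and $\nabla g$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz in $\pi$, for some $\Lambda=\eps^{-O(k)}$. The constant in this exponent is absolute, since factors depending only on $k$ are absorbed by the choice of $\eps_1$. Let $N=\lceil Kk\Lambda^2\eps^{-8}\rceil$.

\emph{A signed estimate.} Given $N+1$ examples, let $\hat\pi$ be the empirical law of the first $N$, and let $\pi'$ be the point mass at the last. Define
\[ \Psi(v)=1+\dv\Big[\big(\beta(\pi')v-z(\pi')\big)\big(g(\hat\pi,v)+\eps^4\chi(v)\big)\Big]. \]
The vector field is tangent to $\Delta$ and vanishes near its boundary, so $\int\Psi=1$. Also $|\Psi|\le\eps^{-O(k)}$. By linearity and the independence of $\pi'$ and $\hat\pi$,
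\[ \E_\pi\Psi=1+T_{p(\pi)}G,\qquad\text{where } G=\beta(\pi)\big(\E_\pi g(\hat\pi,\cdot)+\eps^4\chi\big). \]
Let $e=\E_\pi g(\hat\pi,\cdot)-g(\pi,\cdot)$. Since $\E\|\hat\pi-\pi\|_1\le\sqrt{Kk/N}$, both $|e|$ and $\|\nabla e\|$ are at most $\eps^4$. Moreover, $e$ is supported in $\Delta_{\eps^2}$, where $\chi=1$. Therefore
\[ 0\le G-G_t(p(\pi),\cdot)=\beta(\pi)(e+\eps^4\chi)\le2\eps^4\chi. \]
Together with Lemma~\ref{lem:ideal}(b), this gives the required bounds on $G$. Since $\|\nabla\chi\|=O_k(\eps^{-2})$, applying $T_{p(\pi)}$ to this difference gives a function of size $O_k(\eps^2)\le\eps/2$. By Lemma~\ref{lem:ideal}(a),
\begin{equation}\label{eq:positive}
\E_\pi\Psi(v)\ge\eps/2\qquad\text{for every law $\pi$ and every $v\in\Delta$.}
\end{equation}

\emph{Making it a density.} Given $n_t$ examples, let $\bar\Psi$ be the average of $\Psi$ over all $(N+1)$-tuples of distinct sample indices. Then $\int\bar\Psi=1$ and $\E_\pi\bar\Psi=\E_\pi\Psi$. If we allow repeated indices, the average becomes the expectation of $\Psi$ under the empirical law of the whole sample. By \eqref{eq:positive}, applied to that law, this is at least $\eps/2$. A random tuple has a repeated index with probability at most $(N+1)^2/(2n_t)$. So the two averages differ by at most $\sup|\Psi|\cdot(N+1)^2/n_t$, which is at most $\eps/2$ when $C$ is large. Thus $\bar\Psi\ge0$ for \emph{every} sample. The procedure outputs a draw from the density $\bar\Psi$.
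\end{proof}

\paragraph{The learner.} Split the examples into those in odd and in even positions. Let $A_m$ denote the output of $A$ on the first $m$ odd examples. List all functions $x\mapsto\ind{A_m(x)_i>r}$, for $m\ge0$, $i\in[k]$ and rational $r$, in a fixed order $b_1,b_2,\dots$ in which $b_t$ has $m\le t$. Let $J_0$ be constant, and define the cell of $x$ at stage $t$ by
\[ J_t(x)=\big(J_{t-1}(x),\ b_t(x),\ \lfloor A_{n_t}(x)/\eps_t\rfloor\big), \]
where the rounding is coordinatewise. We regard $J_t$ as taking values in the full product set, whose size is $\prod_{i\le t}2(1+1/\eps_i)^k\le\eps_t^{-3k}$.

For $n<2n_1$, the learner $M$ outputs a uniformly random constant predictor. For $2n_t\le n<2n_{t+1}$, it applies Lemma~\ref{lem:sample} to the pairs $(J_t(x),y)$ from the first $n_t$ even examples, and obtains a point $v_j$ for every cell $j$. It independently sets $\tau(j)=j$ with probability $1-\eps_t$, and otherwise lets $\tau(j)$ be a uniformly random cell. It outputs the predictor $x\mapsto v_{\tau(J_t(x))}$.

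\begin{proof}[Proof of Theorem~\ref{thm:general}]
Condition on the infinite sequence of odd examples and on the coins of $A$. This fixes all the maps $J_t$. Let $\lambda_t$ be the conditional risk of stage $t$. Let $\tilde J_t$ be the noisy cell of the test point, and put $\tilde p_t=\Pr[\y=\cdot\mid\tilde J_t]$. Lemmas~\ref{lem:sample} and~\ref{lem:flux}, applied in each cell, give
\begin{equation}\label{eq:sandwich}
\E R_{t+1}(\tilde p_t)\le\lambda_t\le\E R_t(\tilde p_t).
\end{equation}
We can simulate $\tilde J_t$ from $\tilde J_{t+1}$ without seeing the test example. Keep the first component, and replace it by a uniform cell with probability $1-(1-\eps_t)/(1-\eps_{t+1})$. Under this coupling, $\tilde p_t=\E[\tilde p_{t+1}\mid\tilde J_t]$. As $R_{t+1}$ is concave, \eqref{eq:sandwich} and Jensen's inequality give
\[ \lambda_{t+1}\le\E R_{t+1}(\tilde p_{t+1})\le\E R_{t+1}(\tilde p_t)\le\lambda_t. \]
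The initial predictor has risk $\E R(\tilde p_1,0)\le\max_i\int\ell(i,v)\,dv<\infty$. This risk is at least $\lambda_1$ because $G_1\ge0$. Averaging over the conditioning proves (i).

Let $p_t=\Pr[\y=\cdot\mid J_t(\x)]$. On the event $\tilde J_t=j$, the vector $\tilde p_t$ is a mixture of $\Pr[\y=\cdot\mid J_t(\x)=j]$ and the marginal law of $\y$. The weight of the latter is the conditional probability that the cell was replaced, which has mean $\eps_t$. Also $\Pr[\tilde J_t\ne J_t(\x)]\le\eps_t$. Hence $\E\|\tilde p_t-p_t\|_1\le4\eps_t$. By \eqref{eq:sandwich} and Lemma~\ref{lem:ideal}(c),
\begin{equation}\label{eq:limit}
\lambda_t\le\E H(p_t)+o(1),
\end{equation}
where the last term is $O_k(\eps_t)$ if $\ell\in\Lbd$. By martingale convergence, $p_t\to p_\infty=\Pr[\y=\cdot\mid J_1(\x),J_2(\x),\dots]$ almost surely. The bits $b_t(\x)$ determine every $A_m(\x)$, so
\[ \lim_t\lambda_t\le\E H(p_\infty)\le\E\,\ell(p_\infty,A_m(\x))=\E\,\ell(\y,A_m(\x)). \]
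Bounded convergence removes the conditioning and proves (ii).

For (iii), the cell $J_t(x)$ determines $A_{n_t}(x)$ to within $k\eps_t$. So for a $1$-Lipschitz loss, $\E H(p_t)\le\E\,\ell(\y,A_{n_t}(\x))+k\eps_t$. Take $m=n_t$ and apply \eqref{eq:limit}. Since $n<2n_{t+1}=2n_t^3$, we have $m>(n/2)^{1/3}$ and $\eps_t\le(n/2)^{-1/(3Ck)}$. The cases $n<2n_1$ are absorbed by the implied constant.
\end{proof}

\begin{corollary}\label{cor:bayes}
Let $\X$ be a standard Borel space. There is a learner whose learning curve decreases to the Bayes risk, for every distribution on $\X\times[k]$ and every $\ell\in\Lreg$.
\end{corollary}
\begin{proof}
Let $S_0,S_1,\dots$ generate the Borel sets of $\X$. Let $A_m$ ignore the data, and predict one vertex of $\Delta$ on $S_m$ and another off $S_m$. In the proof above, $p_\infty=\Pr[\y=\cdot\mid\x]$, so $\E H(p_\infty)$ is the Bayes risk.
\end{proof}

\begin{remark}
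Parts (i) and (ii) use the outputs of $A$ only to form cells. They remain true if $A$ outputs actions in a standard Borel space: form the cells from a countable generating family of sets of actions. For any bounded loss with a measurable best response, best-responding to $M$ is then monotone, and in the limit it is at least as good as every $A_m$.
\end{remark}

\section{Monotone Learning and Omniprediction Rates}\label{sec:rates}

This section proves Theorem~\ref{thm:binary}. Labels are now binary, and we choose all parameters afresh.

\paragraph{Rules and gains.} A \emph{rule} is a function $s:[0,1]\times\X\to[-1,1]$ that is continuous and non-increasing in its first argument. It defines the random predictor $q(x)=\sup\{\theta:s(\theta,x)>U\}$, where $U$ is uniform on $[-1,1]$ and $\sup\emptyset=0$. By continuity, $\E\,\sigma(\theta,q(x))=s(\theta,x)$ for all $\theta\in[0,1]$. Define the \emph{gain} of $f:\X\to[-1,1]$ at threshold $\theta$ by
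\[ \Gamma_\theta(f)=\E[(\y-\theta)f(\x)], \]
and write $\Gamma_\theta(s)$ for $\Gamma_\theta(s(\theta,\cdot))$. By Lemma~\ref{lem:sch},
\begin{equation}\label{eq:gain}
L_\ell(q)=\E\Big[\frac{\ell(\y,0)+\ell(\y,1)}2\Big]-\frac12\int\Gamma_\theta(s)\,d\omega(\theta).
\end{equation}
It therefore suffices to make the expected gain non-decreasing in $n$ at every $\theta$. We use the following omniprediction routine.

\begin{lemma}[after \cite{OKK25,GT26}]\label{lem:merge}
Let $\mF$ be a finite class of functions $\X\to[-1,1]$. From $N\ge2$ examples one can compute a rule $h$, linear in $\theta$ between consecutive points of the grid $\{0,1/N,\dots,1\}$, such that with probability at least $1-\delta$,
\[ \Gamma_\theta(h)\ge\max_{f\in\mF}\Gamma_\theta(f)-O\Big(\sqrt{\log(N|\mF|/\delta)/N}\Big)\qquad\text{for all }\theta\in[0,1]. \]
\end{lemma}
\begin{proof}
Run Hedge \cite{FS97} over the pairs $(\theta,f)$ with $\theta$ in the grid. Let $W_i$ be its weights in round $i$. For each $x$, choose $s_i(\cdot,x)$ to be $1$ below some grid point $\theta^*$, $-1$ above it, and in $[-1,1]$ at it, so that
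\[ \sum_{\theta,f}W_i(\theta,f)\,(f(x)-s_i(\theta,x))=0. \]
This is possible by the intermediate value theorem. The reward of $(\theta,f)$ is $(y_i-\theta)(f(x_i)-s_i(\theta,x_i))$. By the last display, the weighted reward does not change if $y_i$ is replaced by $\theta^*$, and then every term is nonpositive. By the regret bound of Hedge, every pair has total reward $O(\sqrt{N\log(N|\mF|)})$.

The function $s_i$ depends only on earlier examples. Azuma's inequality and a union bound thus give the claim on the grid for $h=\frac1N\sum_is_i$. Linear interpolation costs at most $2/N$, since $\Gamma_\theta(f)$ is $1$-Lipschitz in $\theta$ for each fixed $f$.
\end{proof}

\paragraph{The learner.} Let
\[ \eps_t=20^{-t}\eps_0,\qquad N_t=\lceil C\eps_t^{-2}\ln(1/\eps_t)\rceil,\qquad\delta_t=N_t^{-10}. \]
We fix the absolute constant $C$ large enough, and then $\eps_0$ small enough. The implied constants in the lemmas below do not depend on $\eps_0$. Note that $2^t\le N_t$ and $N_{t+1}\le800N_t$.

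Let $\mu=\E\y$. Stage $0$ has the rule $s_0=0$, and $\mF_0=\{1,-1\}$ consists of two constant functions. Stage $t\ge1$ takes the following steps, each on fresh examples. We drop the index $t$ when it is clear.
\begin{enumerate}
\item Compute $A_0,\dots,A_N$ from the prefixes of a block of $N$ examples. Draw $N$ further points $x_i$. Form $\mF_t$ by adding to $\mF_{t-1}$ the functions $x\mapsto\pm(2\cdot\ind{A_m(x)\ge A_m(x_i)}-1)$ for all $m,i$. If $t\ge2$, also add $\pm h_{t-1}(\theta,\cdot)$ for every grid point $\theta$ of stage $t-1$. Then $|\mF_t|=O(N^2)$.
\item Compute a rule $h=h_t$ by applying Lemma~\ref{lem:merge} to $\mF_t$.
\item On $N$ examples, find $b\in\mF_t$ with the largest empirical covariance with the label. Let $\nu=\Cov(\y,b(\x))$ denote its true covariance.
\item Let $\hat\mu$ be the mean of $N$ labels. Let $\hat\nu$ be the mean of $N$ independent $\pm1$ coins of mean $\nu$. Each coin is made from two fresh examples $(x,y),(x',y')$ by randomly rounding $(y-y')b(x)$.
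\item Draw one example $(x_0,y_0)$, and define the \emph{base rule}
\[ w(\theta,x)=(y_0-\theta)\Big(\frac1{16}+\sum_{j=1}^t\frac{2^{-j-5}}{|\mF_j|}\sum_{f\in\mF_j}f(x_0)f(x)\Big). \]
\end{enumerate}
The second factor of $w$ lies in $[1/32,3/32]$. So $|w|\le1/8$, and $w$ has slope at most $-1/32$ in $\theta$.

We move $w$ toward three targets, $u_0=h$, $u_+=1$ and $u_-=-1$. With $\psi(z)=\eps/\max(\eps,z)$, their weights are
\[ a_0=1-\psi(|\hat\nu|),\qquad a_\pm=\psi(|\hat\nu|)-\psi\big(\max(|\hat\nu|,\pm(\hat\mu-\theta))\big). \]
These are nonnegative and sum to $1-\psi(\hat\rho)$, where $\hat\rho=\max(|\hat\nu|,|\hat\mu-\theta|)$. In particular, they all vanish when $\hat\rho\le\eps$.

Given $b$, the statistics $\hat\mu$ and $\hat\nu$ are independent rescaled binomials. So the expectation of $a_i$ over step 4 is an explicit polynomial $\bar a_i(\theta;\mu,\nu)$ in $(\mu,\nu)$. Let $a_i^*(\theta)=\bar a_i(\theta;\theta,0)$ be its value in the neutral case $\mu=\theta$, $\nu=0$. The learner can compute this value without knowing $\mD$. The rule of stage $t$ is
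\begin{equation}\label{eq:rule}
s_t=w+\sum_{i\in\{0,+,-\}}(a_i-a_i^*)(u_i-w).
\end{equation}
On $n$ examples, $M$ outputs the random predictor of the last stage that it can complete.

The correction $a_i^*$ is tiny, but it is essential. It makes the effect of rare misleading samples quadratic in the best available gain. The gain of the base rule increases by a larger quadratic term, which pays for this effect.

\begin{lemma}\label{lem:weights}
On the region $|\mu-\theta|,|\nu|\le2/N$, the derivatives of $\bar a_i$ of order $j\le2$ in $\mu$ or in $\nu$ are $O(N^j\delta)$. Moreover, $a_i^*$ is $O(\delta)$ and is $O(N\delta)$-Lipschitz.
\end{lemma}
\begin{proof}
Consider the expectation of a function of $N$ independent coins with a common bias. Its $j$th derivative in the bias is a signed sum of at most $(2N)^j$ expectations, in each of which $j$ coins are fixed. In our region, Hoeffding's inequality gives $\Pr[\hat\rho>\eps]\le\delta$ even when two coins are fixed. As $0\le a_i\le\ind{\hat\rho>\eps}$, the derivative bounds follow. The case $j=0$ bounds $a_i^*$.

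Now let $|\theta-\theta'|\le1/N$. The weight $a_i$ is $(1/\eps)$-Lipschitz in the threshold. When $(\mu,\nu)=(\theta,0)$, it vanishes at both thresholds except with probability $2\delta$. So $|\bar a_i(\theta;\theta,0)-\bar a_i(\theta';\theta,0)|\le(2\delta/\eps)|\theta-\theta'|$. Changing the second argument to $\theta'$ costs a further $O(N\delta)|\theta-\theta'|$. Finally, $1/\eps\le N$.
\end{proof}

\begin{lemma}
For every sample, $s_t$ is a rule.
\end{lemma}
\begin{proof}
Continuity is clear from \eqref{eq:rule}. Draw a radius $r$ with $\Pr[r\ge z]=\psi(z)$. If $r<|\hat\nu|$, take the function $h$. Otherwise, take the function that is $1$ for $\theta<\hat\mu-r$, is $-1$ for $\theta>\hat\mu+r$, and is $w$ in between. (This clips the base prediction to $[\hat\mu-r,\hat\mu+r]$, which is a between-ness move toward $\mu$ whenever the interval contains $\mu$.) Each of these functions is non-increasing with values in $[-1,1]$. Their average over $r$ is $w+\sum_ia_i(u_i-w)$.

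With probability $\eps$ we have $r\ge1$, and then the function is $w$ itself. Hence $s_t=(1-\eps)s'+(\eps w-e)$, where $s'$ is non-increasing with values in $[-1,1]$, and $e=\sum_ia_i^*(u_i-w)$. The rule $h$ is $2N$-Lipschitz in $\theta$. So by Lemma~\ref{lem:weights}, $e$ is $O(\delta)$ and is $O(N\delta)$-Lipschitz. Both bounds are below $\eps/32$. Thus $\eps w-e$ is non-increasing and has absolute value at most $\eps$.
\end{proof}

\paragraph{The gain of a stage.} Fix $\mD$ and $\theta$. Define
\[ \Phi_t=\max_{f\in\mF_t}\Gamma_\theta(f),\qquad V=\max_{f\in\mF_t}\Cov(\y,f(\x)),\qquad\rho=\max(V,|\mu-\theta|). \]
We have $\Phi_t\le\Phi_{t+1}\le1$. Also $\Gamma_\theta(f)=\Cov(\y,f(\x))+(\mu-\theta)\E f(\x)$, and $\pm1\in\mF_t$. It follows that
\begin{equation}\label{eq:compare}
|\mu-\theta|\le\Phi_t,\qquad\rho/2\le\Phi_t\le V+|\mu-\theta|\le2\rho.
\end{equation}
Averaged over $(x_0,y_0)$, the gain of the base rule is
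\[ B_t=\frac{(\mu-\theta)^2}{16}+\sum_{j=1}^t\frac{2^{-j-5}}{|\mF_j|}\sum_{f\in\mF_j}\Gamma_\theta(f)^2. \]
Set $B_0=0$. Since $\mF_t$ is closed under negation and has size $O(N_t^2)$,
\begin{equation}\label{eq:base}
0\le B_t\le\Phi_t/8,\qquad B_{t+1}-B_t\ge\Omega(N_{t+1}^{-3})\,\Phi_{t+1}^2.
\end{equation}
Let $\mE_t$ be the event that
\[ |\hat\mu-\mu|\le\eps/10,\qquad\big||\hat\nu|-V\big|\le\eps/10,\qquad\Gamma_\theta(h)\ge\Phi_t-\eps/10. \]
Given the history through step 1 of stage $t$, this event has probability at least $1-\delta$. This follows from Lemma~\ref{lem:merge}, Hoeffding's inequality and a union bound over $\mF_t$. On $\mE_t$ we have $|\hat\rho-\rho|\le\eps/10$. Set $Y_0=0$ and
\[ Y_t=\ind{\mE_t}\sum_ia_i\,\big(\Gamma_\theta(u_i)-B_t\big). \]

\begin{lemma}\label{lem:quadratic}
$\big|\E\,\Gamma_\theta(s_t)-\E[B_t+Y_t]\big|\le O(N_t^2\delta_t)\,\E\,\Phi_t^2$.
\end{lemma}
\begin{proof}
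Averaging \eqref{eq:rule} over step 5 gives
\[ \E\,\Gamma_\theta(s_t)=\E\Big[B_t+\sum_i(a_i-a_i^*)(\Gamma_\theta(u_i)-B_t)\Big]. \]
Condition on the history through step 1, which fixes $\Phi_t$ and $B_t$. The terms $a_i^*$ and the complement of $\mE_t$ contribute $O(\delta)$. This is enough if $\Phi_t\ge1/N$.

Suppose that $\Phi_t<1/N$. Then $\rho\le2/N$, so $\hat\rho\le\eps$ on $\mE_t$, and $Y_t=0$. Condition also on $h$ and $b$, and average over step 4. Whatever $b$ is, \eqref{eq:compare} gives $|\nu|\le V\le2\Phi_t$ and $|\mu-\theta|\le\Phi_t$. The polynomial $\bar a_0$ depends only on $\nu$ and is even. So Lemma~\ref{lem:weights} and Taylor's theorem give $\bar a_0-a_0^*=O(N^2\delta\Phi_t^2)$. For the other two terms, Lemma~\ref{lem:weights} gives $\bar a_\pm-a_\pm^*=O(N\delta\Phi_t)$. These multiply $\Gamma_\theta(u_\pm)-B_t=\pm(\mu-\theta)-B_t=O(\Phi_t)$.
\end{proof}

The next lemma says that a stage nearly attains the best available gain. It also says that a stage which improves on its base rule leaves room for its successor.

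\begin{lemma}\label{lem:room}
For every $t\ge1$:
\begin{enumerate}
\item[(a)] $Y_t\ge0$.
\item[(b)] On $\mE_t$, we have $B_t+Y_t\ge\Phi_t-4\eps_t$.
\item[(c)] If $Y_t>0$, then $B_t+Y_t\le\Phi_{t+1}-\eps_t/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $\mE_t$ holds. If $\hat\rho\le\eps$, then $Y_t=0$ and $\Phi_t\le2\rho\le2.2\eps$, so all three claims hold.

Let $\hat\rho>\eps$. Then \eqref{eq:compare} gives $0.45\hat\rho\le\Phi_t\le2.2\hat\rho$. Hence $\Gamma_\theta(h)\ge\Phi_t-\hat\rho/10\ge\Phi_t/8\ge B_t$. If $a_\pm>0$, then $\pm(\hat\mu-\theta)=\hat\rho$, and so $\Gamma_\theta(u_\pm)=|\mu-\theta|\ge0.9\hat\rho\ge B_t$. This proves (a). It also shows that
\[ B_t+Y_t=a_0\,\Gamma_\theta(h)+(a_++a_-)\,|\mu-\theta|+(\eps/\hat\rho)\,B_t, \]
where the three weights sum to $1$. Since $a_++a_-\le\psi(|\hat\nu|)$ and $V\le|\hat\nu|+\eps/10$,
\[ \Phi_t-(B_t+Y_t)\le\eps/10+\psi(|\hat\nu|)\,V+(\eps/\hat\rho)\,\Phi_t\le(0.1+1.1+2.2)\,\eps. \]
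This proves (b). For (c), $h_t(\theta,\cdot)$ is a convex combination of two members of $\mF_{t+1}$. So both $\Gamma_\theta(h)$ and $|\mu-\theta|$ are at most $\Phi_{t+1}$. Therefore
\[ \Phi_{t+1}-(B_t+Y_t)\ge\frac\eps{\hat\rho}(\Phi_{t+1}-B_t)\ge\frac\eps{\hat\rho}\cdot\frac78\,\Phi_t\ge\frac\eps3.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Let $t\ge0$, and condition on the history through step 1 of stage $t+1$. Let $Z$ be the conditional expectation of $(B_{t+1}+Y_{t+1})-(B_t+Y_t)$. If $Y_t=0$, then Lemma~\ref{lem:room}(a) gives $Z\ge B_{t+1}-B_t$. If $Y_t>0$, then the three parts of that lemma give
\[ Z\ge(\Phi_{t+1}-4\eps_{t+1}-\delta_{t+1})-(\Phi_{t+1}-\eps_t/3)\ge\eps_{t+1}. \]
In both cases $Z\ge\Omega(N_{t+1}^{-3})\Phi_{t+1}^2$, by \eqref{eq:base} and $\Phi_{t+1}\le1$. Now apply Lemma~\ref{lem:quadratic} to both stages, and use $\Phi_t\le\Phi_{t+1}$ and $N_{t+1}\le800N_t$. We get
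\[ \E\,\Gamma_\theta(s_{t+1})-\E\,\Gamma_\theta(s_t)\ge\big(\Omega(N_{t+1}^{-3})-O(N_{t+1}^{-8})\big)\,\E\,\Phi_{t+1}^2\ge0, \]
since $\eps_0$ is small. This holds for every $\theta$, so $M$ is monotone for $\Lbd$ by \eqref{eq:gain}.

Lemmas~\ref{lem:quadratic} and~\ref{lem:room} also give $\E\,\Gamma_\theta(s_t)\ge\E\,\Phi_t-5\eps_t$. Fix $m\le N_t$. The function $\sigma(\theta,A_m(\cdot))$ is a convex combination of the $\pm1$ indicators of $\{A_m>\theta\}$ and $\{A_m\ge\theta\}$. Let $S$ be either set. Approximate it from inside by $\{A_m\ge A_m(x_i)\}$, where $x_i$ minimizes $A_m$ among the points of step 1 that lie in $S$. Use the empty set if there is no such point. The $\pm1$ indicator of this approximation belongs to $\mF_t$. A test point is missed only if it is the unique minimizer of $A_m$ among those of the $N_t+1$ points that lie in $S$. By symmetry, this has probability at most $1/(N_t+1)$. Hence
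\[ \E\,\Phi_t\ge\E\,\Gamma_\theta(\sigma(\theta,A_m(\cdot)))-2/(N_t+1). \]
By Lemma~\ref{lem:sch} and \eqref{eq:gain}, the risk of stage $t$ is at most $L_\ell(A_m)+6\eps_t$.

Stage $t$ uses at most $8N_t$ examples, and $N_t$ grows geometrically. So the last completed stage has $N_t\ge c_1n$ and $\eps_t=O(\sqrt{\log n/n})$. Sample sizes too small to complete stage 1 are absorbed by the implied constant. Finally, the values of all members of $\mF_t$ at a given $x$ can be computed stage by stage in polynomial time, and each $a_i^*(\theta)$ is a sum of $(N_t+1)^2$ explicit terms.
\end{proof}

\begin{remark}
The overhead cannot be $o(n^{-1/2})$. Take $A_0\equiv0$, $A_1\equiv1$ and the zero-one loss. A smaller overhead would distinguish coins of bias $1/2\pm n^{-1/2}$ from $n$ tosses with error tending to zero, which is impossible.
\end{remark}

\begin{corollary}\label{cor:omni}
Let $\mC$ be a class of predictors $\X\to[0,1]$. Suppose that the sets $\{c>\theta\}$ and $\{c\ge\theta\}$, for $c\in\mC$ and $\theta\in[0,1]$, form a class of VC dimension $d$. There is a learner $M$ that is monotone for $\Lbd$ and satisfies
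\[ L_\ell(M_n)\le\inf_{c\in\mC}L_\ell(c)+O\Big(\sqrt{\frac{d+\log n}n}\Big) \]
for every distribution, every $\ell\in\Lbd$ and every $n\ge2$.
\end{corollary}
\begin{proof}
Define $A$ on $2N$ examples as follows. On the first half, for each grid point $\theta$, maximize the empirical gain over the $\pm1$ indicators of these sets. Since $\Gamma_\theta(f)=\E[\y f(\x)]-\theta\E f(\x)$, the VC inequality bounds the expected largest estimation error by $O(\sqrt{(d+1)/N})$. On the second half, apply Lemma~\ref{lem:merge} to the $N+1$ maximizers, with $\delta=1/N$. By Lemma~\ref{lem:sch} and \eqref{eq:gain}, $A$ satisfies the stated risk bound. Now apply Theorem~\ref{thm:binary}.
\end{proof}

\section{Monotone Learning and Randomization}\label{sec:random}

In \cite{CGK26}, a neutral action is used to extract a calibration condition from a guarantee about losses. We use a similar device, a distribution under which a decision maker is indifferent between their two actions. At such a distribution, monotonicity forces an equality.

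\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
For $\theta\in(0,1)$, the loss
\[ \ell_\theta(y,v)=\theta(1-y)\ind{v>\theta}+(1-\theta)y\ind{v\le\theta} \]
belongs to $\Lbd$. Under bias $p$, its risk is $(1-\theta)p-(p-\theta)\Pr_p[q_n>\theta]$. So for $n\ge n_0$, the difference
\[ \Pr\nolimits_p[q_{n+1}>\theta]-\Pr\nolimits_p[q_n>\theta] \]
is nonnegative when $p>\theta$ and nonpositive when $p<\theta$. It is a polynomial in $p$, so it vanishes at $p=\theta$. Thus
\begin{equation}\label{eq:frozen}
\alpha(\theta):=\Pr\nolimits_\theta[q_n>\theta]\quad\text{is the same for all }n\ge n_0.
\end{equation}

For (i), fix $p$, and let $F_n$ be the distribution function of $q_n$. We have shown that $F_{n+1}\le F_n$ on $[0,p]$ and $F_{n+1}\ge F_n$ on $[p,1]$, using right continuity at $0$. Generate both predictions by applying their quantile functions to one uniform $U\in(0,1)$. If $U\le F_n(p)=F_{n+1}(p)$, then $q_n\le q_{n+1}\le p$. Otherwise $p<q_{n+1}\le q_n$.

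For (ii), a deterministic $q_n$ takes finitely many values. Each has positive probability under every bias in $(0,1)$. So the discontinuities of $\theta\mapsto\Pr_\theta[q_n>\theta]$ in $(0,1)$ are exactly the values of $q_n$ in $(0,1)$. By \eqref{eq:frozen}, this finite set is the same for all $n\ge n_0$. Adding $0$, $1$ and the values taken before $n_0$ gives one finite set that contains every prediction. If $p$ is outside this set, the excess squared loss $\E(q_n-p)^2$ stays bounded away from zero.
\end{proof}

The obstruction applies to every domain and every $k\ge2$. Restrict to distributions supported on one point and two labels, and apply the argument to the predicted probability of the first label.

\paragraph{AI usage.} This manuscript, including its proofs, was produced by an AI model.

\end{document}
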